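# On the Worst-Case Capacity of Binary Channels with Dependent Repetitions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Write channel models for bit-patterned media repeat some data bits and delete others, following an error process that has memory and is independent of the data. We determine the order of the smallest capacity that a binary channel of this kind can have when the error process may be any stationary and ergodic process. Suppose that a bit is written at most $\mu$ times on average, and at least once with probability at least $\rho$. Let $L=\log^*\mu$ be the iterated logarithm of $\mu$. Without deletions ($\rho=1$), the worst-case capacity is $\Theta(\log L/L)$. For every fixed $\rho\in(0,1)$, it is $\Theta(1/L)$.

Thus dependent repetitions alone can bring the capacity arbitrarily close to zero, which independent and identically distributed repetitions cannot, but their mean must grow as a tower of exponentials. The lower bounds are attained by random codes that depend on the error process only through $\rho$ and $\mu$.

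## I. Background

Timing errors in a recording system are seldom independent. A write head that has fallen behind the medium must later catch up, so an insertion makes a later deletion more likely. The dependent insertion-deletion (DID) channel of [2] models this with a two-state Markov chain. Nguyen and Armand [1] used input stationarity to obtain capacity bounds for it that are tight at low noise. They also pointed out that their method becomes costly as the dependency reaches further, since the cost grows exponentially with the window length.

This leaves a basic question that window-by-window calculations do not address. *How much damage can dependence do?* If we know only how often a bit survives and how long it lasts on average, what rate is guaranteed? We answer this for all stationary and ergodic error processes, up to factors that depend only on the survival probability.

The following picture underlies the proofs. The error process is a clock that ticks once per input bit, at times known to neither terminal. The encoder marks some ticks by changing the input bit there, and the decoder sees only the times of the marks. Exponentiating the time scale of a clock can conceal one mark from the decoder, so a clock with mean period $\mu$ can conceal about $\log^*\mu$ of them. We show that any stretch longer than this by a large constant factor contains usable reference times, which the decoder can compute without looking at the marks near them. Counting marks up to a reference time, or reading the output there, then conveys information.

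### A. Mathematical Conventions

Logarithms have base 2, and $h_2$ is the binary entropy function. The iterated logarithm $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most 1. Throughout, $\mu\ge4$ and $L=\log^*\mu$. Distances between distributions are in total variation. In Sections II–V and the appendix, implied constants are absolute. We make no attempt to optimize them.

### B. Definitions

A *pattern* is a sequence $R_0,R_1,\ldots$ of non-negative integers, drawn independently of the input. The channel replaces each bit $x_j$ of the input $x_0^{N-1}\in\{0,1\}^N$ by $R_j$ copies of it and outputs the concatenation $Y_0Y_1\cdots$. Its capacity $C(R)$ is the supremum of the rates, in bits per input bit, of block codes with vanishing average error probability.

**Definition 1.** The *worst-case capacity* $C^*(\rho,\mu)$ is the infimum of $C(R)$ over all stationary and ergodic patterns with
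$$P(R_0\ge1)\ge\rho,\qquad \mathbb E[R_0]\le\mu .$$

We call $R_0^{N-1}$ *regular* if its sum is at most $2\mu N$ and at least $\rho N/2$ of its entries are positive. By the ergodic theorem, the patterns in Definition 1 are regular with probability tending to 1.

### C. DID Channel Model and Known Results

A write channel $Y_i=X_{i-Z_i}$ with $Z_{i+1}\le Z_i+1$ has the above form, with $R_j=|\{i:i-Z_i=j\}|$. For the DID channel, the mean of $R_j$ is 1 and the survival probability is $1-p_ip_d/(p_i+p_d)$, where $p_i$ and $p_d$ are the insertion and deletion probabilities. This survival probability is the genie-erasure upper bound of [2], [3]. A larger mean corresponds to a medium with several islands per data bit.

Most of the literature concerns independent errors; see [4]–[6] and the survey [7]. Recent work gives exact capacities of certain sticky channels [8], and a lower bound in terms of the noise mean when independent noise is added to each run length [9]. For Markov synchronization errors, Morozov and Duman [10] proved a coding theorem and gave numerical examples in which memory appears beneficial. Guruswami and Li [11] showed that a positive rate survives any fraction less than 1 of deletions chosen independently of the codeword. Their model has no repetitions.

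For comparison, independent and identically distributed (i.i.d.) repetitions $R_j\ge1$ can never make the capacity small. Encode a bit by the run lengths $(1,2)$ or $(2,1)$, and decode by comparing the two output runs. At most one of three positive numbers is at least the sum of the other two, so the error probability is at most $1/3$. Hence $C(R)\ge(1-h_2(1/3))/3>0.027$, whatever the law of $R_j$.

The closest earlier result is Jakobsen's [12], also stated in [13, Theorem 10]. He considers random increasing sequences of $k$ positive integers whose subsets of equal size have laws within $\epsilon$ of each other. For fixed $k$ and small $\epsilon$, the necessary and sufficient range is a tower of $k-2$ twos topped by $\Theta(1/\epsilon)$. We use his construction in Section V, where it gives the upper bound without deletions almost directly. His impossibility result holds $k$ fixed as $\epsilon\to0$, and does not yield the rates proved here.

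### D. Summary of Contributions and Structure

**Theorem 2.** *There are absolute constants $c,c'>0$ such that, for all $\mu\ge4$ and with $L=\log^*\mu$,*
$$c\,\frac{\log L}{L}\le C^*(1,\mu)\le c'\,\frac{\log L}{L},\tag{1}$$
*and for every $\rho\in(0,1)$,*
$$\frac{c\,\rho^{12}}{L}\le C^*(\rho,\mu)\le\frac{c'}{L}\log\frac{2}{1-\rho}.\tag{2}$$

In particular, any fixed positive deletion probability, however small, changes the order of the worst-case capacity.

Section II introduces the procedures that find reference times. Sections III and IV use them to prove the lower bounds in Eq. (1) and Eq. (2), respectively. Section V proves both upper bounds, with patterns that even satisfy $R_j\le\mu$ for all $j$. Section VI concludes the paper.

## II. Probing an Unknown Clock

Fix integers $K\ge1$ and $\Lambda\ge2$, and put
$$m=\Lambda K,\qquad n=22m,\qquad I_k=\{km,\ldots,(k+1)m-1\}.$$

**Definition 3.** A *window* is a sequence of integers $t_0<\cdots<t_{n-1}$. An index $i$ is a *tick*, and $t_i$ is its *time*. The window is *short* if
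$$2\log^*(t_{n-1}-t_0)+3\le K.$$
A *threshold* is a number $\theta\in\mathbb Z+\frac12$. It has *rank* $i$ if $t_i<\theta<t_{i+1}$. A *cut* $(\theta,J)$ is a threshold together with an open interval $J\ni\theta$, called its *bracket*. It *separates* two ticks if their times lie in $J$ on opposite sides of $\theta$.

For a given cut, $l$ and $r$ denote the numbers of ticks with times in $J$ to the left and to the right of $\theta$. The cut separates $lr$ pairs.

We use fifteen deterministic procedures, called *probes*. Each has its own *pilot* ticks, where the pilot $g_k$ may be any tick in $I_k$, and a set of ticks called its *field*.

| Probe | Pilots | Field |
|---|---|---|
| Front probe | $g_4,g_7,g_{12},g_{15},g_{20}$ | $(0,g_4)\cup(g_{15},g_{20})$ |
| Search probe $k$, for $3\le k\le16$ | $g_{k-2},g_{k+2},g_{21}$ | $(g_{k-2},g_{k+2})$ |

A subset $H$ of the field is *hidden*, and all other ticks are *visible*. A probe is given $t_0$, the times of its pilots, and the set of visible times up to its last pilot. It is not given the indices of those times. It returns an ordered list of cuts. Its *yield* is $\sum lr$ over the list, where $l$ and $r$ count hidden ticks as well.

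**Proposition 4.** *The probes can be chosen with the following properties, for some $D$ with $K\le D=O(K\log\Lambda)$.*

*(P1) A bracket contains no time of a tick outside the field, and no threshold of an earlier cut. Inserting or removing visible times inside the bracket of a cut changes neither that cut nor the earlier ones.*

*(P2) Every time lies in at most $D$ brackets.*

*(P3) For every short window, one of the fifteen probes has yield at least $m(m-K-|H|)$ for every choice of its pilots and of $H$.*

*Proof.* The complete proof is in Appendix A. The front probe repeatedly replaces the time scale by a logarithmic one, measured from an anchor near one end of the window. If the anchors move far inward, their moves produce the required cuts. Otherwise, some threshold deep inside the window has a short description in terms of distant ticks. A search probe then finds it by binary search over all such descriptions. ∎

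Shrinking a range by recording a differing binary digit is an old device; see, e.g., [14]. Iterating it to find an interior point of a data set is the basis of the differentially private algorithms in [15]–[17], which inspired the front probe. We use no theorem from these works.

By (P1), no pair of ticks is separated by two cuts of one list, since the later bracket would contain the earlier threshold. Together with (P2), this gives, for every probe and every window,
$$\sum lr\le n^2/2,\qquad\sum(l+r)\le Dn.\tag{3}$$

## III. Capacity Lower Bound without Deletions

**Proposition 5.** *There is a random code of rate $\Omega(\log L/L)$, depending only on $\mu$, whose error probability tends to 0 uniformly over regular patterns with all $R_j\ge1$.*

Averaging over the code then gives a deterministic code for each pattern law, and hence the lower bound in Eq. (1).

Bit $j$ starts at time $t_j=R_0+\cdots+R_{j-1}$. Call tick $j$ *marked* if $j=0$ or $x_j\ne x_{j-1}$. The encoder chooses which ticks to mark, and the decoder sees their times.

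Put $s_0=2^{108}$. Choose an absolute constant $\Lambda$ such that $D\le m/(100s_0)$ for all $K$. Let $K$ be the least integer for which every window with $t_{n-1}-t_0\le4\mu n$ is short. Then $n=\Theta(L)$.

Take $N$ to be a multiple of $n$; other lengths are handled by padding. Divide the ticks into $N/n$ windows, each indexed from 0. For a regular pattern, at least half of the windows are short.

### A. The Code

A *scale* is a power of two $s$ with $s_0\le s\le n$. A *frame* of scale $s$ is a set of ticks
$$F=\{js+1,\ldots,(j+3)s\}.$$
A rank $i$ is *central* for $F$ if $(j+1)s\le i<(j+2)s$.

The following choices are made independently in each window and are common to all codewords.

1. Choose one of the fifteen probes uniformly, with pilots $g_k=km$.
2. Activate each frame contained in its field independently, with probability $\eta_s=10^{-6}\sqrt{s/n}$ at scale $s$. Let $A$ be the set of active frames and $H$ their union.

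A frame is *free* if it meets no other active frame of the same or a larger scale. Frames that are both active and free are *used*. Used frames are pairwise disjoint.

Each codeword assigns to each used frame of scale $s$ an independent uniform symbol $a\in\{1,\ldots,s\}$. It marks the first $a$ and the last $s+1-a$ ticks of the frame, and no others in it. All ticks outside used frames are marked.

A used frame always contains $s+1$ marks. The decoder therefore knows which marks belong to which used frame, and it knows the time of every tick outside $H$. It runs the chosen probe with hidden set $H$. For each used frame, it finds the first threshold in the list that lies between the first and last marks of the frame. Its *guess* is the number of the frame's marks before that threshold, or 1 if there is no such threshold. If the threshold has central rank, the guess is correct.

### B. Frequency of Correct Guesses

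Call a frame $F$ in the field *good* if it is free and, when the active set is $A\cup\{F\}$, the decoder's threshold for $F$ has central rank. This event does not depend on whether $F$ is active.

**Lemma 6.** *Consider a short window and the probe given by (P3). With $s(F)$ denoting the scale of $F$,*
$$\mathbb E\Big[\sum_{F\text{ good}}s(F)\Big]\ge10^{-4}n.$$

*Proof.* Let $\sigma=\sum_{F\in A}s(F)$. There are at most $n/s$ frames of scale $s$, so $\mathbb E[\sigma]\le4\cdot10^{-6}n$. Also $|H|\le3\sigma$. Let $H^+$ be the set of ticks within distance $6s(F)$ of some $F\in A$, so that $|H^+|\le15\sigma$.

Run the probe with hidden set $H$. For ticks $i_-<i_+$ separated by a cut of rank $i$, put
$$d=\min\{i-i_-+1,\ i_+-i\}.$$
Discard the pair if $d<2s_0$ or if either tick lies in $H^+$. By Eq. (3), at most $2s_0Dn+15\sigma n$ pairs are discarded. By (P3), the expected number of remaining pairs is at least
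$$m^2-mK-2s_0Dn-(3m+15n)\mathbb E[\sigma]\ \ge\ (1-0.45-0.03)m^2\ \ge\ m^2/2.$$

To a remaining pair assign the scale $s$ with $2s\le d<4s$, and the frame $F$ of that scale for which $i$ is central. We claim that $F$ is good.

First, $F\subseteq[i_-,i_+]$, so $F$ lies in the field and its times lie in the bracket. By (P1), hiding $F$ preserves this cut and all earlier ones, and no earlier threshold lies in the bracket. The decoder therefore selects this threshold.

Second, every tick of $F$ is within $6s$ of whichever of $i_-,i_+$ attains $d$. If $F$ met an active frame of scale at least $s$, that tick would lie in $H^+$. So $F$ is free.

Finally, a frame of scale $s$ is assigned to at most $9sn$ pairs, since there are at most $9s$ choices for the tick attaining $d$. The expectation in the lemma is thus at least $m^2/(18n)\ge10^{-4}n$. ∎

### C. Proof of Proposition 5

Fix a regular pattern. Let $\gamma_s$ be $s/N$ times the expected number of good frames of scale $s$ in all windows. By Lemma 6, $\sum_s\gamma_s\ge10^{-4}/30$. Since $\sum_s\big(s^{-1/4}+(s/n)^{1/4}\big)\le13$, some scale satisfies
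$$\gamma_s\ge\gamma_s^*:=10^{-7}\big(s^{-1/4}+(s/n)^{1/4}\big).\tag{4}$$

Put $\nu_s=\eta_sN/s$ and $h_s=\lceil\gamma_s^*\nu_s/2\rceil$. The decoder accepts a message if, for some scale $s$, at most $2\nu_s$ frames of that scale are used and the message agrees with at least $h_s$ of their guesses.

At scale $s$, the expected number of used frames is at most $\nu_s$. The expected number of active good frames is $\gamma_s\nu_s$, because goodness is independent of activation. Both counts are sums of bounded independent contributions from the windows. By Eq. (4) and Chebyshev's inequality, the true message is accepted with probability tending to 1, uniformly in the pattern.

The symbols of any other message are independent of the guesses. Such a message passes at scale $s$ with probability at most
$$\binom{\lfloor2\nu_s\rfloor}{h_s}s^{-h_s}\le\Big(\frac{4e}{\gamma_s^*s}\Big)^{h_s}\le s^{-h_s/2},$$
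where we used $\gamma_s^*\ge10^{-7}s^{-1/4}$ and $s\ge s_0$. The other term of $\gamma_s^*$ gives
$$\frac{h_s}{2}\log s\ \ge\ \frac{10^{-13}}{4}\cdot\frac{N\log s}{s^{1/4}n^{3/4}}\ \ge\ \frac{10^{-13}}{4}\cdot\frac{N\log n}{n},$$
since $s^{-1/4}\log s$ decreases for $s\ge s_0$. A union bound over scales and messages completes the proof. ∎

## IV. Capacity Lower Bound with Deletions

With deletions, the encoder no longer controls the number of marks. We instead encode information in the bias of random input bits, and use the probes to decide where the output can be read.

**Proposition 7.** *For every $\rho\in(0,1]$ there is a random code of rate $\Omega(\rho^{12}/L)$, depending only on $\rho$ and $\mu$, whose error probability tends to 0 uniformly over regular patterns.*

### A. Estimating the Bias

A *sample* is a surviving input bit, together with the output positions it occupies. A *mark* is now an output position at which a run begins. Any $n$ consecutive marks form a window.

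On such a window, run all fifteen probes with nothing hidden, choosing each pilot $g_k$ independently and uniformly in $I_k$. Summing over all their cuts, put
$$W=\sum lr,\qquad V=\sum lr\,Y_{\lfloor\theta\rfloor},$$
where cuts with $lr=0$ are ignored. By Eq. (3), $0\le V\le W\le8n^2$. If the window is short, (P3) gives $W\ge m^2/2$.

The next lemma rests on the principle, familiar from adaptive data analysis [18], that a stable selection rule introduces little bias.

**Lemma 8.** *Let samples $0,1,2,\ldots$ have arbitrary fixed durations. Suppose that sample 0 begins a run and has a fixed value, and that the values $x_1,x_2,\ldots$ are i.i.d. Bernoulli$(u)$, where $0<u<1$. For the window formed by the first $n$ marks,*
$$\big|\mathbb E[V-uW]\big|=O(Dn).$$

*Proof.* It suffices to treat one probe. Let it have $k\le5$ pilots, and let $\mathbf g$ list the samples at whose starts they lie. Call $(\mathbf x,\mathbf g)$ *admissible* if these starts are marks whose indices lie in the prescribed sets $I_{(\cdot)}$. Given $\mathbf x$, each admissible $\mathbf g$ has probability $m^{-k}$.

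Let $w_j(\mathbf x,\mathbf g)$ be the sum of $lr$ over the cuts with $\lfloor\theta\rfloor$ in sample $j$, and let it be 0 for inadmissible pairs. Note that $w_0=0$. The probe's contribution to $\mathbb E[V-uW]$ is
$$m^{-k}\sum_{\mathbf g}\sum_{j\ge1}\mathbb E\big[w_j(\mathbf x,\mathbf g)(x_j-u)\big].$$
Let $\mathbf x^{(j)}$ be $\mathbf x$ with $x_j$ flipped. Conditioning on the other values shows that
$$\big|\mathbb E[w_j(\mathbf x,\mathbf g)(x_j-u)]\big|\le\mathbb E\big[\big(w_j(\mathbf x,\mathbf g)-w_j(\mathbf x^{(j)},\mathbf g)\big)_+\big].$$
So we must bound the mean, over $\mathbf x$ and the pilots, of
$$\sum_{j\ge1}\big(w_j(\mathbf x,\mathbf g)-w_j(\mathbf x^{(j)},\mathbf g)\big)_+ .\tag{5}$$

With probability at most $20/m$, some pilot is among the first two or last two elements of its set. In that case the sum (5) is at most $n^2/2$.

Otherwise, consider a cut in sample $j$ with $l,r\ge1$. Its bracket contains a mark on each side of $\theta$, and hence contains the starts of samples $j$ and $j+1$. Flipping $x_j$ creates or removes marks only at these two positions. The pilots remain marks, and their indices change by at most 2, so the pair stays admissible. By (P1) the cut persists. Each of $l$ and $r$ falls by at most 1, so $lr$ falls by at most $l+r$. By Eq. (3), the sum (5) is then at most $Dn$.

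The mean is therefore at most $Dn+10n^2/m=O(Dn)$. ∎

### B. Proof of Proposition 7

Put $\tau=\lceil80/\rho\rceil$ and $Q=\lceil4000\tau/\rho^2\rceil$. Take $G=\Theta(Q^2)$ and $\Lambda=\Theta(Q\log Q)$, with sufficiently large absolute constants. Put $b=\tau Gn$, and let $K$ be the least integer for which every window with $t_{n-1}-t_0\le16\mu b/\rho$ is short. Then $K=O(L+\log^*(1/\rho))$, and
$$b=O\big(\rho^{-10}\log(2/\rho)\,K\big)=O(\rho^{-11}L).$$

*Encoding.* Divide the input into $T=N/b$ *segments* of $b$ bits. Each codeword assigns to each segment an independent uniform symbol $a\in\{1,\ldots,Q\}$. It fills the segment with i.i.d. Bernoulli$(u_a)$ bits, where $u_a=\frac13+\frac a{3Q}$.

*Decoding.* Divide the marks into consecutive *groups* of $G$ windows. There are at most $\tau T$ complete groups. For each, compute $\hat u=\sum V/\sum W$ over its windows and guess the symbol $a$ whose $u_a$ is nearest to $\hat u$. The guess is arbitrary if $\sum W=0$. Accept a message if its symbols and the guesses have a common subsequence of length $h=\lceil\rho T/16\rceil$. This is the usual use of a large outer alphabet against synchronization errors; cf. [19].

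A wrong message is accepted with probability at most
$$\binom Th\binom{\tau T}hQ^{-h}\le\Big(\frac{256e^2\tau}{\rho^2Q}\Big)^h\le2^{-h}.\tag{6}$$

For the true message, fix a regular pattern and the symbols. Call a segment *rich* if it has at least $\rho b/4$ samples and occupies at most $16\mu b/\rho$ output positions. At least $\rho T/4$ segments meet the first condition, and at most $\rho T/8$ violate the second. So at least $\rho T/8$ segments are rich.

Consider a rich segment with bias $u$, and condition on everything before it. It has at least $20Gn$ samples, and each disjoint pair of adjacent samples differs with probability at least $4/9$. By Chebyshev's inequality, with probability at least $0.9$ it contains at least $2Gn$ marks after its first sample. On this event, the first group that begins after its first sample lies wholly in the segment. The windows of that group are then short, so $\sum W\ge Gm^2/2$.

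To analyze this group, continue the segment fictitiously with infinitely many Bernoulli$(u)$ samples. This changes nothing on the event just described. Each window begins at a stopping time of the sample sequence. Hence the $G$ variables $V-uW$ are bounded by $8n^2$ and, by Lemma 8, have conditional means $O(Dn)$. Chebyshev's inequality for martingales gives
$$\Big|\sum(V-uW)\Big|=O\big(GDn+\sqrt G\,n^2\big)$$
with probability at least $0.9$. So, with probability at least $0.8$, the group lies in the segment and
$$|\hat u-u|=O\big(D/m+G^{-1/2}\big)<\frac1{6Q},$$
by the choice of $G$ and $\Lambda$. The guess is then correct.

This bound holds conditionally on the past for each rich segment. Thus at least $h$ segments are guessed correctly, in their proper order, with probability tending to 1 uniformly in the pattern. By Eq. (6), every rate below $\rho/(16b)=\Omega(\rho^{12}/L)$ is achieved. ∎

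Fixing the codebook and the decoder's random choices gives the lower bound in Eq. (2).

## V. Capacity Upper Bounds

### A. Clocks That Conceal Marks

A *clock* is a random strictly increasing finite integer sequence $\mathbf a$, indexed by ticks and starting at 0. Its *span* is the largest value that its last entry can take. For a set $S$ of ticks, $\mathbf a[S]$ is the vector of differences between the times of consecutive members of $S$.

We say that $\mathbf a[S]$ can be *simulated within $\epsilon$* from some data if one randomized map, the same for all $S$, takes those data to a vector whose law is within $\epsilon$ of that of $\mathbf a[S]$. Errors add when simulations are composed or applied to independent clocks. Part 1 of the next lemma is Jakobsen's construction [12], [13], in the form we need.

**Lemma 9.** *Let $M\ge16$, and let $\mathbf a,\mathbf b$ be independent clocks, each with at most $M$ ticks and span at most $M$.*

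1. *(Lift.) There is a clock $\mathbf a'$ on the ticks of $\mathbf a$ such that $\mathbf a'[S]$ can be simulated within $3/M$ from $|S|$ and $\mathbf a[S\setminus\{\min S\}]$. The same holds with $\max S$ in place of $\min S$.*
2. *(Join.) There is a clock $\mathbf a'$ on the ticks of $\mathbf a$ followed by those of $\mathbf b$ such that $\mathbf a'[S_1\cup S_2]$ can be simulated within $3/M$ from $|S_1|$, $|S_2|$, $\mathbf a[S_1]$ and $\mathbf b[S_2]$.*

*In both cases $\mathbf a'$ has span at most $2^{2^M}$.*

*Proof.* For the lift, let $U$ be uniform on $\{1,\ldots,M^2\}$, and put $e_i=a_i+U$. Given these, let the gaps $a'_i-a'_{i-1}$ be independent and uniform on $\{1,\ldots,M^{2e_i}\}$.

If $i'<i$ are consecutive in $S$, then $a'_i-a'_{i'}$ is the gap before $i$ plus an independent amount of at most $M^{2e_i}/(M^2-1)$. Dropping all these amounts changes the law of $\mathbf a'[S]$ by at most $M/(M^2-1)\le2/M$. What remains is generated from the $e_i$ with $i\in S\setminus\{\min S\}$. Their differences form $\mathbf a[S\setminus\{\min S\}]$. Given $\mathbf a$, the first of them is within $1/M$ of uniform on $\{1,\ldots,M^2\}$. This proves the simulation claim. The span is at most $2M^{2(M+M^2)}\le2^{2^M}$. Reversing time gives the version with $\max S$.

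For the join, place the two clocks end to end, with an independent gap uniform on $\{1,\ldots,M^2\}$ between them. The one difference that may straddle this gap is within $2/M$ of an independent copy of the gap. ∎

We turn a clock on ticks $0,\ldots,b+1$ into a channel on a block of bits $x_0^b$. First, a random set of bits, never including bit 0, is deleted independently of the clock and the input. Each surviving bit $j$ is then repeated $a_{j'}-a_j$ times, where $j'$ is the next surviving index, or $b+1$ if there is none.

Call a surviving $j\ge1$ *marked* if $x_j$ differs from the previous surviving bit. Let $S$ consist of the marked ticks together with $0$ and $b+1$. The block output is determined by $x_0$ and $\mathbf a[S]$. Concatenating i.i.d. blocks, with a uniformly random offset, gives a stationary and ergodic pattern whose entries are at most the span.

**Lemma 10.** *Let $\Sigma$ be a function of $(x_0,S)$ that determines $x_0$. Suppose that $\mathbf a[S]$ can be simulated from $\Sigma$ within $1/(b+1)$. Then the resulting pattern satisfies*
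$$C(R)\le\frac{2+\log\Gamma}{b+1},\qquad\Gamma=\sum_\sigma\max_{\mathbf x}P(\Sigma=\sigma\mid\mathbf x).$$

*Proof.* Couple the block output $\mathbf Y$ with its simulation $\mathbf Y'$ so that they differ with probability at most $1/(b+1)$. Revealing whether they differ gives $I(\mathbf X;\mathbf Y\mid\mathbf Y')\le1+1$. Hence $I(\mathbf X;\mathbf Y)\le I(\mathbf X;\Sigma)+2$.

Comparing with the distribution proportional to $\max_{\mathbf x}P(\sigma\mid\mathbf x)$, as in [20], gives $I(\mathbf X;\Sigma)\le\log\Gamma$. Now reveal the offset and the block boundaries to the decoder. The channel becomes memoryless across blocks, apart from two incomplete ones, and Fano's inequality gives the claim. ∎

Since $C(R)\le1$, we may assume below that $L$ is large. Each operation of Lemma 9 raises the iterated logarithm of the bound on the span by at most 2.

### B. Without Deletions

Take $b=\lfloor L/4\rfloor$ and delete nothing. Start from the clock $a_i=i$, with the bound $M=16(b+2)^2$, and lift it $b+2$ times. The final span has iterated logarithm less than $L$, so it is less than $\mu$.

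The vector $\mathbf a[S]$ can now be simulated within $1/(b+1)$ from $|S|$ alone. Lemma 10, with $\Sigma=(x_0,|S|)$, gives
$$C^*(1,\mu)\le\frac{3+\log(b+1)}{b+1}=O\Big(\frac{\log L}L\Big).$$

### C. With Deletions

The factor $\log L$ above is the information in one count of marks. To remove it, we use deletions to blur large counts, and a hierarchy of lifts to conceal small ones.

Let $\epsilon=1-\rho$, and let $\kappa$ be the largest power of two not exceeding $L/11$. If $\epsilon\kappa<1$, the upper bound in Eq. (2) follows from that in Eq. (1). So assume $\epsilon\kappa\ge1$.

**Lemma 11.** *There is a random deletion rule on $x_0^\kappa$, independent of the input, that spares $x_0$ and $x_\kappa$ and deletes at most $\epsilon\kappa$ bits on average. For every input and every $\nu\ge1$, the surviving string has exactly $\nu$ changes of value with probability at most*
$$\frac{2000}{\epsilon\kappa}\Big(\frac\kappa\nu\Big)^3.$$

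*Proof.* For each $2^k\le\kappa$, partition $\{1,\ldots,\kappa-1\}$ into $\kappa/2^k$ intervals of length at most $2^k$, allowing an empty one. A *strike* picks $k\ge0$ with probability $3\cdot4^{-k-1}$. If $2^k\le\kappa$, it deletes a uniformly chosen interval of that partition. Perform a uniformly random number of independent strikes, between 0 and $\lfloor\epsilon\kappa\rfloor-1$. A strike deletes at most $3/2$ bits on average, which gives the bound on the mean.

The probability bound is trivial for $\nu<8$. Suppose that the current string has $\nu\ge8$ changes, and take the least $k$ with $2^k\ge8\kappa/\nu$. The corresponding partition has at most $\nu/8$ intervals.

Call a change *internal* if both of its bits lie in one interval. At most $\nu/4$ changes are not internal, and at most $\nu/8$ are the only internal change of their interval. Hence at least $\nu/2^{k+1}$ intervals have two or more internal changes. Deleting such an interval strictly reduces the number of changes. The next strike therefore reduces that number with probability at least
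$$\frac34\Big(\frac\nu{16\kappa}\Big)^2\frac\nu{2\kappa}\ge10^{-3}\Big(\frac\nu\kappa\Big)^3.$$
Deletions never increase the number of changes. So it equals $\nu$ for at most $10^3(\kappa/\nu)^3$ steps on average. Divide by $\lfloor\epsilon\kappa\rfloor\ge\epsilon\kappa/2$. ∎

*The channel.* Take $b=\kappa^2$. Divide the ticks $1,\ldots,b$ into $\kappa$ consecutive *leaves* of $\kappa$ ticks. Add tick 0 to the first leaf and tick $b+1$ to the last. Apply Lemma 11 independently between consecutive multiples of $\kappa$. The survival probability is at least $\rho$. Given the input, the numbers of marks in the leaves are independent, and each obeys the bound of Lemma 11.

Build the clock along the complete binary tree over the leaves. At a leaf, start from equally spaced times and lift $\kappa+1$ times. At a node of height $i\ge1$, join the clocks of its two children, and then lift $\kappa/2^i$ times from each end.

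There are at most $4\kappa$ operations on any path from a leaf to the root, and at most $4\kappa^2$ in all. Starting with the bound $M=24\kappa^4$ makes the total simulation error at most $1/(b+1)$. The final span has iterated logarithm at most $10\kappa<L$, so it is less than $\mu$.

*What the output reveals.* Call a child of a node of height $i$ *light* if it has fewer than $\kappa/2^i$ marks. It then contains at most $\kappa/2^i$ members of $S$. If neither child of a node is light, call the boundary between them *exposed*. The exposed boundaries divide the block into *pieces*. Let $\Sigma$ record $x_0$, which children are light, and the number of marks in each piece.

We claim that $\mathbf a[S]$ can be simulated from $\Sigma$. Proceed down the tree. At each node, we must simulate its clock on a set of consecutive members of $S$ whose positions within $S$ are known. At the root this set is $S$, whose size is known from $\Sigma$.

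At height $i$, the lifts reduce the task to the set obtained by removing $\kappa/2^i$ members from each end. If a child is light, no remaining member lies in it. If neither is light, $\Sigma$ gives the position of the boundary within $S$. In either case we know how the remaining members divide between the children, and the join passes the task down to them. At a leaf, the lifts remove everything. This proves the claim.

*Bounding $\Gamma$.* Suppose that some boundary is exposed, and consider a piece of $\lambda$ leaves. Among its ends that are exposed boundaries, choose one whose node has the least height $i$. The adjacent child of that node lies inside the piece, because all boundaries in the interior of that child belong to lower nodes. Hence $\lambda\ge2^{i-1}$, and the piece has at least $\kappa/2^i\ge\kappa/(2\lambda)$ marks.

Some leaf of the piece then has at least $\kappa/(2\lambda^2)$ marks. Sum over the choice of this leaf, condition on the others, and apply Lemma 11. For every input and every $\nu\ge\kappa/(2\lambda)$, the piece has exactly $\nu$ marks with probability at most
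$$\lambda\cdot\frac{2000}{\epsilon\kappa}(2\lambda^2)^3=\frac{16000\,\lambda^7}{\epsilon\kappa}.$$
There are at most $\lambda\kappa$ such values $\nu$, so these bounds sum to at most $16000\lambda^8/\epsilon\le(2^{22}/\epsilon)^\lambda$.

Fix $x_0$ and the set of light children; there are at most $2^{2\kappa}$ choices. This fixes the pieces. Counts on disjoint sets of leaves are independent given the input, so each choice contributes at most $(2^{22}/\epsilon)^\kappa$ to $\Gamma$. If no boundary is exposed, the contribution is at most $\kappa^2+1$, which is smaller. Thus $\log\Gamma\le\kappa\big(24+\log(1/\epsilon)\big)$, and Lemma 10 gives
$$C^*(\rho,\mu)\le\frac{26+\log(1/\epsilon)}\kappa=O\Big(\frac1L\log\frac2{1-\rho}\Big).$$
This completes the proof of Theorem 2.

## VI. Concluding Remarks

We have determined the order in $\mu$ of the worst-case capacity for every fixed survival probability. The lower bounds hold for each regular pattern individually, while the upper bounds come from bounded, stationary and ergodic patterns. An arbitrary input-independent choice of a regular pattern is therefore no more harmful, in order of magnitude, than a stationary one. We close with one consequence and two open directions.

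*a) Channels with High Local Dependency:* Consider $Y_i=X_{i-Z_i}$, where $\{Z_i\}$ is independent of the input, stationary and ergodic, takes finitely many integer values, and satisfies $Z_{i+1}\le Z_i+1$. Its genie-erasure bound is $\rho=P(Z_1\le Z_0)$. Its pattern is regular with $\mu=4$, with probability tending to 1. By Proposition 7 its capacity is at least $c\rho^{12}$ for an absolute constant $c>0$, however large the alphabet or the memory of $\{Z_i\}$.

*b) Sharper Estimates:* Our constants are far too small for numerical use, and we make no claim of efficient decoding. We have not determined the leading constants, or the crossover between Eq. (1) and Eq. (2) when $\rho\to1$ as $\mu\to\infty$. The upper bounds suggest that the crossover has order $\log\min\{L,2/(1-\rho)\}/L$.

*c) Channels with Substitution Errors:* The upper bounds remain valid if the output passes through further noise. Both decoders, however, use the exact positions at which runs begin, so our lower bounds do not cover that case.

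## Appendix A

We prove Proposition 4. Write $\tau_k=t_{g_k}$ for the time of a pilot.

### A. Labelings and Folds

For non-negative integers $y,z$, let $\delta(y,z)$ be the least $k\ge0$ with $\lfloor y/2^k\rfloor=\lfloor z/2^k\rfloor$. If $w$ lies between $y$ and $z$, then
$$\delta(y,z)=\max\{\delta(y,w),\delta(w,z)\}.\tag{7}$$

A *labeling* is a monotone map $\phi$ from the integers $t\ge t_0$ to the non-negative integers. The initial labeling is $\phi(t)=t-t_0$. The *left fold* of $\phi$ at an *anchor* time $p$, and its *right fold* at an anchor time $q$, are the labelings
$$t\mapsto\delta\big(\phi(p),\phi(\max\{t,p\})\big),\qquad t\mapsto\delta\big(\phi(q),\phi(\min\{t,q\})\big).$$
The *cell* of two times $y,z$ is the interval of times
$$B_\phi(y,z)=\big\{t:\ \delta(\phi(t),\phi(y))\le\delta(\phi(y),\phi(z))\big\}.$$
It is the preimage of the smallest dyadic interval containing $\phi(y)$ and $\phi(z)$. The *edges* of a non-empty interval $B$ are the thresholds $\min B-\frac12$ and, if $B$ is bounded, $\max B+\frac12$.

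Suppose that $\phi\le M$ on $[t_0,t_{n-1}]$ and that the anchor lies in this interval. Then the folded labeling is at most $\lfloor\log M\rfloor+1$ there. Two folds take a bound $M\ge16$ to at most $\log M$, and three folds take 16 to 2. Hence, on a short window, all labels lie in $\{0,1,2\}$ after $K$ folds.

### B. The Front Probe

Start with the initial labeling, $p=t_0$ and $q=\tau_{20}$. Perform at most $K$ rounds. In each, put $B=B_\phi(\tau_7,\tau_{12})$ and proceed as follows.

1. Suppose $\tau_4\in B$. If $p\notin B$, output the left edge of $B$ with bracket $(p,\tau_4)$, and move $p$ to the first visible time after this edge. Whether or not $p$ moved, fold on the left at $p$.
2. Suppose $\tau_4\notin B$ and $\tau_{15}\in B$. If $q\notin B$, output the right edge of $B$ with bracket $(\tau_{15},q)$, and move $q$ to the last visible time before this edge. Whether or not $q$ moved, fold on the right at $q$.
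3. If neither time lies in $B$, stop.

Up to the output of a given cut, the run depends only on $t_0$, the pilot times, and the visible times outside the current interval $(p,q)$. Earlier thresholds also lie outside $(p,q)$. This proves (P1). There are at most $K$ cuts, which proves (P2).

We also have $\phi(\tau_7)\ne\phi(\tau_{12})$ throughout. Indeed, suppose that $k=\delta(\phi(\tau_7),\phi(\tau_{12}))\ge1$. The two labels lie in opposite halves of a dyadic interval of length $2^k$. At a left fold, the anchor lies in $B$ and precedes $\tau_7$, so its label lies in the same half as $\phi(\tau_7)$. The new label of $\tau_7$ is therefore less than $k$, while that of $\tau_{12}$ equals $k$. Right folds are symmetric.

### C. The Search Probes

For search probe $k$, call a tick *available* if it lies outside the field and is at most $g_{21}$. Available ticks are visible.

Consider every labeling $\phi$ obtained from the initial one by at most $K$ folds at available times, with successive left anchors non-decreasing and successive right anchors non-increasing. Let $\Theta$ consist of the edges of

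- all cells $B_\phi(y,z)$ with $y,z$ available times, and
- the non-empty sets among $\phi^{-1}(0)$, $\phi^{-1}(1)$ and $\phi^{-1}(2)$.

A sequence of folds is specified by its directions and two multisets of at most $K$ anchors. Hence
$$|\Theta|\le2^{K+2}(n^2+3)\binom{n+K}K^2=2^{O(K\log\Lambda)}.$$

Arrange $\Theta\cap(\tau_{k-2},\tau_{k+2})$ in a balanced binary search tree, and output its nodes level by level. The root has bracket $(\tau_{k-2},\tau_{k+2})$. Each threshold splits its own bracket into the brackets of its two children.

The list does not depend on the visible times in $(\tau_{k-2},\tau_{k+2})$. The other thresholds inside a bracket belong to descendants, which come later. This proves (P1). The tree has depth $O(K\log\Lambda)$, which proves (P2).

Suppose that some $\theta\in\Theta$ has rank in $I_k$. At least $m$ ticks of the field lie on each side of it. Every pair of such ticks on opposite sides is separated by the highest node whose threshold lies between them. The yield is then at least $m^2$.

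### D. Proof of (P3)

Suppose that the window is short and that some run of the front probe has yield less than $m(m-K-|H|)$. We find $k\in\{3,\ldots,16\}$ and a threshold of rank in $I_k$, built as in the definition of $\Theta$ from ticks in
$$[0,(k-2)m]\ \cup\ [(k+3)m,\,21m].\tag{8}$$
These ticks are available to search probe $k$ for every choice of its pilots and hidden set. That probe then always has yield at least $m^2$, as required.

Call the anchors *outer* while $p\le t_m$ and $q\ge t_{19m}$. Outer anchors lie in the set (8) for every such $k$. There are three cases.

*Case 1: the anchors cease to be outer.* Consider the cut at which this first happens.

Suppose it is a left cut of rank less than $3m$. Then every left cut so far has $r\ge m$. Each one advances the index of $p$ by $l+1$, plus the number of hidden ticks skipped. The total advance exceeds $m$, so $\sum l\ge m-K-|H|$. This contradicts the assumed yield. A right cut of rank at least $17m$ is excluded in the same way.

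So the rank lies in $I_3\cup I_4$ for a left cut, or in $I_{15}\cup I_{16}$ for a right cut. The threshold is an edge of $B_\phi(\tau_7,\tau_{12})$, where $\phi$ was built from outer anchors. For these four values of $k$, both $g_7$ and $g_{12}$ lie in the set (8).

*Case 2: the probe stops at step 3, with outer anchors.* The left edge of $B$ has rank in $I_k$ for some $4\le k\le7$. The right edge has rank in $I_k$ for some $12\le k\le15$. By Eq. (7),
$$B=B_\phi(t_{10m},\tau_{12})\quad\text{or}\quad B=B_\phi(\tau_7,t_{10m}).$$
Take the left edge in the first case and the right edge in the second. The two ticks defining the cell then lie in the set (8).

*Case 3: all $K$ folds are made, with outer anchors.* The labels on the window now lie in $\{0,1,2\}$, and $\phi(\tau_7)\ne\phi(\tau_{12})$. So an edge of one of the three level sets has rank in $I_k$ for some $7\le k\le12$. It is determined by $t_0$ and the anchors alone. ∎
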